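\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\D}{\Delta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
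\newcommand{\Tr}{\mathrm{Tr}}

\begin{document}

\title{\bf Itô and Itô-Wentzell formulas for $C^{1,1}$ functions\\ of semimartingale conditional laws\\ with an application to mean field control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m_t$ be the law of a càdlàg $\cH^2$ semimartingale $X$ conditional on a compatible common noise. We prove an Itô formula for $u(m_t)$ when $u$ has only a first order derivative, continuous and Lipschitz in the $\LL^2$ sense. The jumps of $X$ need not be summable, and no ellipticity is assumed. The second order term is dominated by the bracket of $X$, and this characterizes the Lipschitz condition among $C^1$ functions with linearly growing derivative. When the continuous bracket of $X$ is absolutely continuous, we identify this term in two ways. It is the time integral of a Gaussian mean value operator, which we show to exist almost everywhere along the flow, and it is half a continuous quadratic covariation. For functions with bounded continuous second derivatives we obtain the formula of Talbi and Touzi, now with general jumps. We also give an Itô-Wentzell formula for $C^{1,1}$ random fields and a verification theorem.
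\end{abstract}

\textbf{MSC2020.} 60H05, 60H30, 49N80, 35Q89.

\medskip
\textbf{Keywords.} Itô formula, Itô-Wentzell formula, Wasserstein space, common noise, $C^{1,1}$ regularity, quadratic covariation.

\section{Introduction}

Our starting point is the Itô formula of Talbi and Touzi \cite[Theorem 2.2]{TT}. It expands $u(m_t)$, where $m_t$ is the conditional law of a càdlàg semimartingale $X$ given a common noise. It requires bounded continuous derivatives $\partial^2_{xx}\delta_mu$ and $\partial^2_{x\hat x}\delta^2_{mm}u$, and square integrability of $\sum_s|\D X_s|$. We remove both requirements. We take $X$ in $\cH^2$, we work under the usual compatibility condition \eqref{H}, and we only ask that $Du:=\partial_x\delta_mu$ be continuous, and Lipschitz in the $\LL^2$ sense. With $Z_t:=Du(m_t,X_t)$, Theorem \ref{thm:Ito} gives
$$
u(m_t)-u(m_0)=\E^0\Big[\int_0^tZ_{s-}\cdot dX_s\Big]+\text{explicit jump terms}+\Gamma_t,
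$$
where $\Gamma$ is continuous and its variation is dominated by the conditional expectation of $[X]^c$. The main point is to identify $\Gamma$ in the absence of second derivatives. We do so whenever $[X]^c$ is absolutely continuous; the volatilities may be random, discontinuous and degenerate. Then $\Gamma$ is the time integral of a deterministic operator, evaluated at the conditional law of the state and its volatilities. It is also half the continuous part of the conditional covariation of $Z$ and $X$.

Chain rules on the Wasserstein space were developed for mean field games and control by Buckdahn, Li, Peng and Rainer \cite{BLPR}, Chassagneux, Crisan and Delarue \cite{CCD}, and Carmona and Delarue \cite{CD}. Deterministic flows with jumps were treated by Guo, Pham and Wei \cite{GPW} and by Talbi, Touzi and Zhang \cite{TTZ}. For conditional flows, the works closest to \cite{TT} are those of Fadle, Talbi and Touzi \cite{FTT} in the continuous case, and of Guo and Zhang \cite{GZ} for summable jumps. Random fields are considered by dos Reis and Platonov \cite{DP}, by Liu and Zhang \cite{LZ}, and in \cite{FTT,TT}. All these formulas involve second order derivatives. Those of \cite{GZ} may grow polynomially when $X$ has higher moments, a case which we do not cover.

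Less is known below $C^2$. Cavallazzi \cite{Cav} allows Sobolev derivatives, for deterministic flows of elliptic Itô processes. Bouchard, Tan and Wang \cite{BTW} treat $C^1$ functions of continuous conditional flows. They identify the martingale part, but the remainder is only known to be orthogonal to continuous martingales. A Lipschitz gradient is a natural intermediate assumption: it is the regularity obtained for the Hilbert space value functions in \cite{FSW,SW}. In finite dimension, $C^{1,1}$ functions preserve semimartingales by Meyer's theorem on convex functions \cite{Mey}. The idea of writing the second order term as a covariation is due to Föllmer, Protter and Shiryaev \cite{FPS} and Russo and Vallois \cite{RV}; see \cite{ERV} for jumps. Their arguments use time reversal, which is not available for our processes.

Like \cite{FTT,TT}, we sum the increments of $u(m)$ along a partition. However, we stop the expansion at first order. The sum of the remainders is a locally Lipschitz function of the increments of $X$ in mean square. This lets us separate the jumps, and then replace the continuous increments by Gaussian ones while keeping the base points. Because the sums converge along \emph{every} fine predictable partition, a covering argument yields the almost everywhere existence of the mean value operator. Brownian scaling and Landau's interpolation inequality then give the covariation. The operator is an analogue of the Blaschke-Privalov Laplacian and of Dynkin's characteristic operator. The covering argument is of Hardy-Littlewood type, in the spirit of the differentiation theorems of Airault and Föllmer \cite{AF}.

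Section \ref{sec:Ito} contains the Itô formula and its converse. Random fields are the subject of Section \ref{sec:IW}, and Section \ref{sec:control} deduces a verification theorem. The lemmas are proved in Appendix \ref{sec:app}.

\medskip
\noindent\textbf{Notations.} We fix $T>0$ and two filtrations $\F^0\subset\F$ on $[0,T]$ satisfying the usual conditions. We set $\E^0:=\E[\,\cdot\,|\cF^0_T]$ and $\|\xi\|_0:=\E^0[|\xi|^2]^{1/2}$. The law of $\xi$ is $\PP_\xi$, and its conditional law given $\cF^0_T$ is $\PP^0_\xi$. As in \cite{BTW,GZ}, we assume throughout that
\begin{equation}\label{H}\tag{H}
\E^0[\xi]\ \text{is $\cF^0_t$-measurable for all $t\in[0,T]$ and }\xi\in\LL^1(\cF_t).
\end{equation}
Equivalently, every $\F^0$-martingale is an $\F$-martingale \cite{BY}. Conditional laws and expectations of càdlàg processes are computed from a regular conditional distribution of their paths, so they are defined for all times simultaneously.

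The space $\cH^2$ consists of the semimartingales $Y=Y_0+V+M$ with $Y_0\in\LL^2$ and $\|Y\|_{\cH^2}^2:=\inf\E[|V|_{\rm TV}^2+|M_T|^2]<\infty$. Here $V$ has finite variation, $M$ is a martingale, and both start from $0$. We fix an $\R^d$-valued $X\in\cH^2$ with continuous martingale part $M^c$, so that $[X]^c=[M^c]$. The flow $m_t:=\PP^0_{X_t}$ is $\F^0$-adapted and càdlàg in $\cP_2:=\cP_2(\R^d)$, endowed with the Wasserstein distance $\mathcal W_2$. Finally, $A:A':=\Tr(AA'^\top)$.

\section{Itô's formula}\label{sec:Ito}

\begin{definition}
{\rm(i)} A map $u:\cP_2\to\R$ is in $C^1$ if there is a function $\delta_mu(m,x)$, of at most quadratic growth in $x$ locally uniformly in $m$, such that
$$
u(\mu')-u(\mu)=\int_0^1\!\!\int\delta_mu\big((1-\theta)\mu+\theta\mu',x\big)(\mu'-\mu)(dx)\,d\theta,\qquad\mu,\mu'\in\cP_2,
$$
and $Du:=\partial_x\delta_mu$ exists and is continuous on $\cP_2\times\R^d$.

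\noindent{\rm(ii)} It is in $C^{1,1}_L$ if $u\in C^1$ and, for every square integrable pair $(\xi,\xi')$ on any probability space,
\begin{equation}\label{Lip}
\|Du(\PP_\xi,\xi)-Du(\PP_{\xi'},\xi')\|_{\LL^2}\le L\|\xi-\xi'\|_{\LL^2}.
\end{equation}
{\rm(iii)} It is in $C^2_b$ if $u\in C^1$, the map $\delta_mu(\cdot,x)$ has a linear derivative $\delta^2_{mm}u(\cdot,x,\hat x)$, and $P:=\partial^2_{xx}\delta_mu$ and $Q:=\partial^2_{x\hat x}\delta^2_{mm}u$ exist and are bounded and continuous.
\end{definition}

We record some consequences for $u\in C^{1,1}_L$. In \eqref{Lip}, take $(\xi,\xi')=(x,y)$ on an event of probability $\eps$, and $\xi=\xi'$ with law $m$ elsewhere. Letting $\eps\to0$ gives the first inequality below. The second follows from it and from \eqref{Lip} with $\xi'=0$:
\begin{equation}\label{growth}
\begin{gathered}
|Du(m,x)-Du(m,y)|\le L|x-y|,\\
|Du(m,x)|\le|Du(\delta_0,0)|+L|x|+2L\,\mathcal W_2(m,\delta_0).
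\end{gathered}
\end{equation}
The definition of $\delta_mu$ gives
\begin{equation}\label{flat}
u(\PP_{\xi+\eps\eta})-u(\PP_\xi)=\eps\int_{[0,1]^2}\E\big[Du\big((1-\theta)\PP_\xi+\theta\PP_{\xi+\eps\eta},\xi+\tau\eps\eta\big)\cdot\eta\big]d\tau\,d\theta .
\end{equation}
By continuity and linear growth of $Du$, the derivative at $\eps=0$ is $\E[Du(\PP_\xi,\xi)\cdot\eta]$. We apply this to conditional laws. Set $\bD(\xi):=Du(\PP^0_\xi,\xi)$. The first order remainder is
\begin{equation}\label{B}
B(\xi,\eta):=u(\PP^0_{\xi+\eta})-u(\PP^0_\xi)-\E^0[\bD(\xi)\cdot\eta]=\int_0^1\E^0\big[(\bD(\xi+\theta\eta)-\bD(\xi))\cdot\eta\big]d\theta ,
\end{equation}
and \eqref{Lip} implies
\begin{equation}\label{BLip}
|B(\xi,\eta)-B(\xi,\eta')|\le\tfrac L2\big(\|\eta\|_0+\|\eta'\|_0\big)\|\eta-\eta'\|_0,\qquad|B(\xi,\eta)|\le\tfrac L2\|\eta\|_0^2 .
\end{equation}

Suppose next that $u\in C^2_b$. Apply \eqref{flat} to $\delta_mu(\cdot,x')-\delta_mu(\cdot,x)$ and differentiate at $x'=x$. For $\mu=\PP_\xi$ and $\mu'=\PP_{\xi+\eta}$, we get
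\begin{equation}\label{C2}
\begin{aligned}
Du(\mu',x+y)-Du(\mu,x)={}&\int_0^1P(\mu',x+\tau y)y\,d\tau\\
&+\int_{[0,1]^2}\E\big[Q\big((1-\theta)\mu+\theta\mu',x,\xi+\tau\eta\big)\eta\big]d\tau\,d\theta .
\end{aligned}
\end{equation}
In particular $u\in C^{1,1}_L$ with $L=\|P\|_\infty+\|Q\|_\infty$. The following operator will replace $P$ and $Q$.

\begin{definition}\label{def:A}
Let $\rho$ be the law of a square integrable pair $(\xi,\Sigma)$, where $\Sigma=(\sigma,\sigma^0)$ is a Hilbert-Schmidt matrix with $d$ rows. Let $G$ and $G^0$ be standard Gaussian vectors, possibly with countably many components, independent of each other and of $(\xi,\Sigma)$. We set
$$
\cA^ru(\rho):=\frac1{r^2}\Big(\E\big[u\big({\rm Law}(\xi+r\sigma G+r\sigma^0G^0\,|\,G^0)\big)\big]-u(\PP_\xi)\Big),
$$
and $\cA u(\rho):=\lim_{r\downarrow0}\cA^ru(\rho)$ whenever the limit exists.
\end{definition}

For $u\in C^2_b$, equations \eqref{B} and \eqref{C2} give the usual expression
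$$
\cA u(\rho)=\tfrac12\E\big[P(\PP_\xi,\xi):\Sigma\Sigma^\top+Q(\PP_\xi,\xi,\hat\xi):\sigma^0(\hat\sigma^0)^\top\big],
$$
where $(\hat\xi,\hat\Sigma)$ is an independent copy of $(\xi,\Sigma)$. We also need two standard extensions of the probability space; the second is the construction of \cite{GZ}.

\begin{lemma}\label{lem:ext}
{\rm(i)} Suppose that $[X]^c$ is absolutely continuous. After enlarging $\F$ and $\F^0$ by independent Brownian motions, which affects neither \eqref{H} nor $m$, we have
\begin{equation}\label{rep}
M^c=\int_0^\cdot\Sigma_s\,d\bar W_s=\int_0^\cdot\sigma_s\,dW_s+\int_0^\cdot\sigma^0_s\,dW^0_s .
\end{equation}
Here $\Sigma=(\sigma,\sigma^0)$ is predictable, $\bar W=(W,W^0)$ is an $\F$-Brownian motion with at most countably many components, $W^0$ is $\F^0$-adapted, and $W_t-W_s$ is independent of $\cF_s\vee\cF^0_T$ for $s\le t$.

\noindent{\rm(ii)} For every $X\in\cH^2$, some filtered extension carries a copy $(\hat X,\hat M^c)$ of $(X,M^c)$ which, given $\cF^0_T$, has the same law and is independent of $\cF_T$. On it, every $\F$-martingale remains a martingale, and $\hat X\in\cH^2$ has continuous martingale part $\hat M^c$.
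\end{lemma}

Under \eqref{rep}, $\rho_t$ denotes a jointly measurable version of $\PP^0_{(X_t,\Sigma_t)}$. On the extension (ii), $\E^0$ integrates out both $X$ and $\hat X$. Let $J_t:=\{s\in(0,t]:m_s\ne m_{s-}\}$. We define the jump term for a family $(u_s)$; for a single function, read $u_s=u$:
\begin{align*}
\J_tu:={}&\sum_{s\in J_t}\Big(u_s(m_s)-u_s(m_{s-})-\E^0\big[Du_s(m_{s-},X_{s-})\cdot\D X_s\big]\Big)\\
&+\E^0\Big[\sum_{s\in(0,t]\setminus J_t}\Big(\delta_mu_s(m_s,X_s)-\delta_mu_s(m_s,X_{s-})-Du_s(m_s,X_{s-})\cdot\D X_s\Big)\Big].
\end{align*}
If all $u_s$ belong to $C^{1,1}_L$, the summands are bounded by $\frac L2\|\D X_s\|_0^2$ and $\frac L2|\D X_s|^2$ respectively. Both sums then converge absolutely.

\begin{theorem}\label{thm:Ito}
Assume \eqref{H}. Let $X\in\cH^2$, $u\in C^{1,1}_L$ and $Z_t:=Du(m_t,X_t)$. Then $u(m)$ is an $\F^0$-semimartingale and, a.s. for all $t\in[0,T]$,
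\begin{equation}\label{Ito}
u(m_t)-u(m_0)=\E^0\Big[\int_0^tZ_{s-}\cdot dX_s\Big]+\J_tu+\Gamma_t,
\end{equation}
where $\Gamma$ is a continuous $\F^0$-adapted process satisfying
\begin{equation}\label{dom}
|\Gamma_t-\Gamma_s|\le\tfrac L2\,\E^0\big[\Tr([X]^c_t-[X]^c_s)\big],\qquad s\le t.
\end{equation}
{\rm(i)} If $[X]^c$ is absolutely continuous then, for any representation \eqref{rep}, the limit $\cA u(\rho_t)$ exists $dt\otimes d\PP$-a.e. and
$$
\Gamma_t=\int_0^t\cA u(\rho_s)\,ds .
$$
{\rm(ii)} If $u\in C^2_b$ then, with no condition on $[X]^c$,
$$
\Gamma_t=\frac12\E^0\Big[\int_0^t\partial^2_{xx}\delta_mu(m_s,X_s):d[X]^c_s+\int_0^t\partial^2_{x\hat x}\delta^2_{mm}u(m_s,X_s,\hat X_s):d[X,\hat X]^c_s\Big].
$$
{\rm(iii)} In either case, along any deterministic partitions $(t_n)$ of $[0,T]$ with vanishing mesh,
$$
\max_k\Big|\sum_{n\le k}\E^0\big[(Z_{t_n}-Z_{t_{n-1}})\cdot(X_{t_n}-X_{t_{n-1}})\big]-2\Gamma_{t_k}-\E^0\Big[\sum_{s\le t_k}\D Z_s\cdot\D X_s\Big]\Big|\longrightarrow0\quad\text{in }\LL^1.
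$$
\end{theorem}

The proof uses random partitions. From now on, a \emph{partition} $\pi$ is a finite nondecreasing sequence $(t_n)$ of finitely valued $\F^0$-stopping times, going from $t_0=0$ to $T$, such that $h_n:=t_n-t_{n-1}$ is $\cF^0_{t_{n-1}}$-measurable. Its mesh is $|\pi|:=\sup_\omega\max_nh_n$. Limits are taken along arbitrary sequences with $|\pi|\to0$. We write
$$
\D_nY:=Y_{t_n}-Y_{t_{n-1}},\qquad\xi_n:=X_{t_{n-1}},\qquad\E_n:=\E[\,\cdot\,|\cF^0_{t_{n-1}}],
$$
and $Y^\pi_s:=Y_{t_{n-1}}$ for $s\in(t_{n-1},t_n]$. An array $(e_n)$ of random variables depending on $\pi$ is \emph{negligible} if
$$
\E\max_k\Big|\sum_{n\le k}e_n\Big|+\E\sum_n\big|\E_n[e_n]\big|\longrightarrow0 .
$$
This holds if $\E\sum_n|e_n|\to0$, and it is preserved by sums and by applying $\E^0$.

In view of Section \ref{sec:IW}, we state the lemmas for random functions. A \emph{regular field} is an $\F^0$-adapted family $(u_t)$ in $C^{1,1}_L$, with $L$ deterministic, such that $Du_t(\delta_0,0)$ is bounded and $t\mapsto(u_t,Du_t)$ is càdlàg for uniform convergence on compact sets. We write $\bD_t$ and $B_t$ for the objects attached to $u_t$. For $Y\in\cH^2$, we set
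$$
j_s(Y):=\bD_s(X_{s-}+\D Y_s),\qquad I_t(Y):=\int_0^1\E^0\Big[\sum_{s\le t}\big(j_s(\theta Y)-j_s(0)\big)\cdot\D Y_s\Big]d\theta .
$$

\begin{lemma}\label{lem:Riemann}
Let $Y,Y'\in\cH^2$ be scalar, and let $K$ be $\F$-adapted and càdlàg with $\sup_t|K_t|\in\LL^2$. Then $\E\sum_n|\D_nY|^2\le2\|Y\|^2_{\cH^2}$. The first of the arrays
$$
K_{t_{n-1}}\D_nY-\int_{t_{n-1}}^{t_n}K_{s-}dY_s,\qquad K_{t_{n-1}}\D_nY\D_nY'-\int_{t_{n-1}}^{t_n}K_{s-}d[Y,Y']_s
$$
is negligible, and so is the second if $K$ is bounded.
\end{lemma}

\begin{lemma}\label{lem:jumps}
Let $(u_t)$ be a regular field.

\noindent{\rm(i)} We have $I(X)=\J u$ and, for $Y,Y'\in\cH^2$,
$$
\E^0\sum_s|j_s(Y)-j_s(Y')|^2\le L^2\,\E^0\sum_s|\D Y_s-\D Y'_s|^2 .
$$
{\rm(ii)} For every $\lambda\in(0,1]$,
$$
\E\sum_n\big|B_{t_n}(\xi_n,\lambda\D_nX)-B_{t_n}(\xi_n,\lambda\D_nM^c)-\D_nI(\lambda X)\big|\longrightarrow0 .
$$
\end{lemma}

\begin{lemma}\label{lem:Gauss}
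Assume \eqref{rep}, and let $(u_t)$ be a regular field. Let $\Gamma=\int_0^\cdot\gamma_sds$, where $\gamma$ is $\F^0$-progressive and $dt\otimes d\PP$-integrable. Suppose that $\D_n\Gamma-B_{t_{n-1}}(\xi_n,\D_nM^c)$ is negligible. Then $\cA u_t(\rho_t)$ exists and equals $\gamma_t$, $dt\otimes d\PP$-a.e. Moreover,
\begin{equation}\label{dilation}
\E\max_k\Big|\sum_{n\le k}B_{t_{n-1}}(\xi_n,\lambda\D_nM^c)-\lambda^2\Gamma_{t_k}\Big|\longrightarrow0\qquad\text{for every }\lambda\in(0,1].
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:Ito}.}
\textbf{1.} The process $Z$ is adapted and càdlàg, and $\sup_t|Z_t|\in\LL^2$ by \eqref{growth}. Hence $\int Z_-\cdot dX$ is the sum of a martingale with integrable supremum and a process of integrable variation. By \eqref{H}, its conditional expectation is an $\F^0$-semimartingale, and $\J u$ is $\F^0$-adapted. Also $\J u$ has integrable variation.

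Define the càdlàg process $\Gamma$ by \eqref{Ito}. By \eqref{B} and Lemma \ref{lem:jumps} (i),
\begin{align*}
\D_n\Gamma-B(\xi_n,\D_nM^c)={}&\E^0\Big[Z_{t_{n-1}}\cdot\D_nX-\int_{t_{n-1}}^{t_n}Z_{s-}\cdot dX_s\Big]\\
&+B(\xi_n,\D_nX)-B(\xi_n,\D_nM^c)-\D_nI(X).
\end{align*}
Lemmas \ref{lem:Riemann} and \ref{lem:jumps} (ii) show that
\begin{equation}\label{key}
\D_n\Gamma-B(\xi_n,\D_nM^c)\quad\text{is negligible.}
\end{equation}
Take deterministic partitions containing $s$ and $t$. Since $|B(\xi_n,\D_nM^c)|\le\frac L2\|\D_nM^c\|_0^2$, Lemma \ref{lem:Riemann} gives \eqref{dom} for fixed $s\le t$. By right continuity it holds for all $s\le t$ simultaneously. Thus $\Gamma$ is continuous with integrable variation, and $u(m)$ is a semimartingale.

\medskip
\noindent\textbf{2.} In case (i), we apply Step 1 on a space where \eqref{rep} holds. By \eqref{dom}, $\Gamma$ has a progressive density $\gamma$ with $|\gamma_t|\le\frac L2\|\Sigma_t\|_0^2$. Lemma \ref{lem:Gauss} and \eqref{key} then give (i), together with \eqref{dilation}.

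\medskip
\noindent\textbf{3.} Let $u\in C^2_b$. Put $\mu_n:=\D_nM^c$, $\hat\mu_n:=\D_n\hat M^c$ and $\hat\xi_n:=\hat X_{t_{n-1}}$. For $\lambda\in(0,1]$, equations \eqref{B} and \eqref{C2} give
$$
B(\xi_n,\lambda\mu_n)=\frac{\lambda^2}2\E^0\big[P(m_{t_{n-1}},\xi_n):\mu_n\mu_n^\top+Q(m_{t_{n-1}},\xi_n,\hat\xi_n):\mu_n\hat\mu_n^\top\big]+r_n,
$$
where $|r_n|\le\E^0[\varpi^\pi(|\mu_n|^2+|\hat\mu_n|^2)]$. Here $\varpi^\pi$ is the sum of the largest oscillations of $P$ and $Q$ between a point of the path $(m,X,\hat X)$ and a point at distance at most $\max_n(\|\mu_n\|_0+|\mu_n|+|\hat\mu_n|)$ from it. This distance tends to $0$ a.s., and the path has relatively compact range. So $\varpi^\pi\to0$ a.s., and $\varpi^\pi$ is bounded.

By Lemma \ref{lem:Riemann}, $\sum_n(|\mu_n|^2+|\hat\mu_n|^2)$ converges in $\LL^1$. Therefore $\E\sum_n|r_n|\to0$. Applying that lemma to the main term, on the extension carrying $\hat X$, we obtain \eqref{dilation} with $\Gamma$ replaced by the right hand side of (ii). Comparing the case $\lambda=1$ with \eqref{key} proves (ii). So \eqref{dilation} holds in this case as well.

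\medskip
\noindent\textbf{4.} It remains to deduce (iii) from \eqref{dilation}. Set
$$
F_k(\lambda):=\sum_{n\le k}B(\xi_n,\lambda\D_nX)-\lambda^2\Gamma_{t_k}-I_{t_k}(\lambda X).
$$
By \eqref{dilation} and Lemma \ref{lem:jumps} (ii), $\E\max_k|F_k(\lambda)|\to0$ for every $\lambda\in(0,1]$. By \eqref{B} and the definition of $I$,
\begin{align*}
F_k'(\lambda)={}&\sum_{n\le k}\E^0\big[(\bD(\xi_n+\lambda\D_nX)-\bD(\xi_n))\cdot\D_nX\big]-2\lambda\Gamma_{t_k}\\
&-\E^0\sum_{s\le t_k}\big(j_s(\lambda X)-j_s(0)\big)\cdot\D X_s .
\end{align*}
Thus $F_k'(1)$ is the quantity appearing in (iii). By \eqref{Lip} and Lemma \ref{lem:jumps} (i), $F_k'$ is Lipschitz with constant
$$
R^\pi:=L\sum_n\|\D_nX\|_0^2+2\sup_t|\Gamma_t|+L\,\E^0\sum_s|\D X_s|^2,
$$
which is bounded in $\LL^1$ uniformly in $\pi$. For $\eps\in(0,1)$, it follows that
$$
|F_k'(1)|\le\eps^{-1}\big(|F_k(1)|+|F_k(1-\eps)|\big)+\eps R^\pi .
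$$
Take the maximum over $k$ and the expectation. Letting $|\pi|\to0$ and then $\eps\to0$ proves (iii).\qed

\medskip
The Lipschitz condition is necessary for \eqref{dom}, with the same constant.

\begin{proposition}\label{prop:converse}
Let $u\in C^1$ satisfy $|Du(m,x)|\le c(1+|x|+\mathcal W_2(m,\delta_0))$. Suppose that, on every space satisfying \eqref{H} and for every continuous square integrable martingale $X$ with absolutely continuous bracket, the process $\Gamma$ defined by \eqref{Ito} satisfies \eqref{dom}. Then $u\in C^{1,1}_L$.
\end{proposition}

\begin{proof}
Let $\F^0$ be generated by a Brownian motion independent of a square integrable pair $(\xi,\eta)$, and let $\cF_t:=\cF^0_t\vee\sigma(\xi,\eta)$. Given $p\in(0,1)$, set $q:=p/(1-p)$. Let $N$ be an $\F^0$-martingale whose terminal value is $1$ with probability $p$ and $-q$ otherwise. Then $N_0=0$ and $\E[N_T^2]=q$. For $X:=\xi+N\eta$, taking expectations in \eqref{Ito} and \eqref{dom} gives
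$$
|pB(\xi,\eta)+(1-p)B(\xi,-q\eta)|\le\tfrac L2\,q\,\E|\eta|^2 .
$$
By \eqref{flat}, $B(\xi,-q\eta)=o(q)$. Dividing by $p$ and letting $p\to0$, we get $|B(\xi,\eta)|\le\frac L2\E|\eta|^2$ for all pairs $(\xi,\eta)$.

We finish with a classical polarization. For $g:=\bD(\xi+\eta)-\bD(\xi)$ and $\zeta:=ag$ with $a>0$,
\begin{align*}
2\E[g\cdot\zeta]&=B(\xi,\tfrac\eta2+\zeta)-B(\xi,\tfrac\eta2-\zeta)-B(\xi+\eta,-\tfrac\eta2+\zeta)+B(\xi+\eta,-\tfrac\eta2-\zeta)\\
&\le\tfrac L2\E|\eta|^2+2L\,\E|\zeta|^2 .
\end{align*}
Optimizing in $a$ yields $\E|g|^2\le L^2\E|\eta|^2$.
\end{proof}

\begin{remark}
(i) Suppose that $u\in C^2_b$ and $\sum_s|\D X_s|\in\LL^2$. The terms $Z_{s-}\cdot\D X_s$ in $\J u$ then cancel the jumps of the stochastic integral, and Theorem \ref{thm:Ito} (ii) becomes the formula of \cite[Theorem 2.2]{TT}. The boundedness of the first derivatives and the $\mathcal W_1$-continuity assumed there are not needed.

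(ii) Condition \eqref{H} is not stated in \cite{TT}, but some such condition is needed for $[X,\hat X]$ to exist. Indeed, let $X$ be a Brownian motion on $[0,1]$, and condition on its Lévy-Ciesielski coefficients of even levels. On the dyadic partition of order $p$, the sum $\sum_n\D_nX\D_n\hat X$ has mean $2^{-p}\sum_{k<p,\,k\text{ even}}2^k$. These means accumulate at both $1/3$ and $2/3$. The sums are bounded in $\LL^2$, so they do not converge in probability.

(iii) Suppose that $d[X]^c\ll dC$ for a continuous nondecreasing $\F^0$-adapted process $C$ with $C_0=0$. Replacing $C_t$ by $t+\arctan C_t$ makes it bounded and strictly increasing. The inverse time change preserves \eqref{H} and $\cH^2$, so Theorem \ref{thm:Ito} (i) applies in the new time scale. If there is no such clock and $u\notin C^2_b$, we identify $\Gamma$ only through \eqref{key}. We do not know whether statement (iii) of the theorem holds in that case.
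\end{remark}

\begin{example}
Let $k$ be even with Lipschitz gradient, let $(\varphi_i)$ be bounded in $C^2_b(\R^d)$, and let $w_i\ge0$ be summable. Consider the interaction energy and the constraint penalty
$$
u_1(m):=\iint k(x-y)\,m(dx)m(dy),\qquad u_2(m):=\frac12\sum_iw_i\Big(\Big(\int\varphi_i\,dm\Big)^+\Big)^2 .
$$
Their derivatives are $2\int\nabla k(x-y)m(dy)$ and $\sum_iw_i(\int\varphi_i\,dm)^+\nabla\varphi_i(x)$, which are Lipschitz in $(m,x)$. So Theorem \ref{thm:Ito} applies to both. In general $\partial^2_{xx}\delta_mu_1$ does not exist everywhere, and $\delta^2_{mm}u_2$ does not exist where a constraint is active. Since no ellipticity is assumed, the flow may remain at such measures for all times.
\end{example}

\section{Itô-Wentzell's formula}\label{sec:IW}

We turn to a random field which satisfies, for each $m\in\cP_2$,
\begin{equation}\label{field}
U_t(m)=U_0(m)+\int_0^t\psi_s(m)\cdot dN_s,\qquad t\in[0,T],\ \text{a.s.}
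\end{equation}
The vector $N$ collects the finite variation and the martingale drivers.

\begin{assumption}\label{ass:IW}
{\rm(i)} $N$ is an $\F^0$-semimartingale and $\psi(m)$ is $\F^0$-predictable for each $m$. The components of $\psi_s$ are in $C^1$, and $\psi$ and $D\psi$ are uniformly bounded.

\noindent{\rm(ii)} $U$ is $\F^0$-adapted, and $t\mapsto(U_t,DU_t)$ is càdlàg for uniform convergence on compact sets. There is a finite random variable $L$ such that $U_t\in C^{1,1}_L$ for all $t$.
\end{assumption}

Unlike \cite[Theorem 3.5]{TT}, we use no second derivative of $U$ or $\psi$. On the other hand, our Lipschitz bound is global in $m$, whereas the bounds on $U$ in \cite{TT} are imposed on compact sets.

\begin{lemma}\label{lem:IW}
Let Assumption \ref{ass:IW} hold, with $U$ a regular field and $N\in\cH^2$.

\noindent{\rm(i)} For any $\cF_{t_{n-1}}$-measurable $(\mu,\xi)$ with values in $\cP_2\times\R^d$,
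$$
(\D_nU)(\mu)=\int_{t_{n-1}}^{t_n}\psi_s(\mu)\cdot dN_s,\qquad(\D_nDU)(\mu,\xi)=\int_{t_{n-1}}^{t_n}D\psi_s(\mu,\xi)\,dN_s .
$$
{\rm(ii)} Under \eqref{rep}, $\E\sum_n|(B_{t_n}-B_{t_{n-1}})(\xi_n,\D_nM^c)|\to0$.
\end{lemma}

\begin{theorem}\label{thm:IW}
Let \eqref{H} and Assumption \ref{ass:IW} hold. Let $X\in\cH^2$ and $Z_t:=DU_t(m_t,X_t)$. Then, a.s. for all $t$,
\begin{align*}
U_t(m_t)-U_0(m_0)={}&\int_0^t\psi_s(m_{s-})\cdot dN_s+\J_tU+\Gamma_t\\
&+\E^0\Big[\int_0^tZ_{s-}\cdot dX_s+\int_0^tD\psi_s(m_{s-},X_{s-}):d[X,N]_s\Big],
\end{align*}
where $\Gamma$ is continuous, $\F^0$-adapted and satisfies \eqref{dom}. If $[X]^c$ is absolutely continuous, then $\cA U_t(\rho_t)$ exists $dt\otimes d\PP$-a.e. and $\Gamma_t=\int_0^t\cA U_s(\rho_s)\,ds$.
\end{theorem}

The conditional expectation is well defined: by Step 1 below, its argument is integrable on $\cF^0_T$-measurable sets of probability arbitrarily close to one.

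\begin{proof}
\textbf{1.} Let $\ell_t$ be the sum of $|DU_t(\delta_0,0)|$ and the best constant in \eqref{Lip} for $U_t$. By continuity and Fatou's lemma, this constant can be computed on a countable family of finitely supported joint laws. Hence $\ell$ is $\F^0$-optional, and its paths are bounded. Also, every semimartingale is prelocally in $\cH^2$ \cite[Chapter IV, Theorem 13]{Pro}.

There are therefore $\F^0$-stopping times $\tau$, with $\PP[\tau\le T]$ arbitrarily small, such that $\ell$ is bounded on $[0,\tau)$ and $N^{\tau-}\in\cH^2$. By \eqref{growth} and \eqref{flat}, the class $C^{1,1}_L$ is closed under uniform convergence of $(u,Du)$ on compact sets. So $U^{\tau-}\one_{\{\tau>0\}}$ is a regular field, and it satisfies \eqref{field} with driver $N^{\tau-}$. No term of the formula is changed on $\{\tau>T\}\in\cF^0_T$. We may thus assume that $U$ is regular and $N\in\cH^2$.

\medskip
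\noindent\textbf{2.} Define $\Gamma$ by the formula. By \eqref{B},
\begin{align*}
U_{t_n}(m_{t_n})-U_{t_{n-1}}(m_{t_{n-1}})={}&(\D_nU)(m_{t_{n-1}})+\E^0[Z_{t_{n-1}}\cdot\D_nX]\\
&+\E^0\big[(\D_nDU)(m_{t_{n-1}},\xi_n)\cdot\D_nX\big]+B_{t_n}(\xi_n,\D_nX).
\end{align*}
By Lemma \ref{lem:IW} (i), the first term is an increment of $\int\psi_s(m^\pi_s)\cdot dN_s$. This process converges in $\cH^2$ to $\int\psi_s(m_{s-})\cdot dN_s$ by dominated convergence. Likewise, $(\D_nDU)(m_{t_{n-1}},\xi_n)$ is an increment of a process which converges in $\cH^2$ to $K:=\int D\psi_s(m_{s-},X_{s-})\,dN_s$.

By the Cauchy-Schwarz inequality and Lemma \ref{lem:Riemann}, the third term then differs from $\E^0[\D_n\Tr[X,K]]$ by a negligible array. Apply Lemma \ref{lem:Riemann} to the second term and Lemma \ref{lem:jumps} to the fourth. We find that $\D_n\Gamma-B_{t_n}(\xi_n,\D_nM^c)$ is negligible. This gives \eqref{dom} exactly as in Step 1 of the proof of Theorem \ref{thm:Ito}.

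\medskip
\noindent\textbf{3.} If $[X]^c$ is absolutely continuous, so is $\Gamma$, and we may assume \eqref{rep}. By Lemma \ref{lem:IW} (ii), the array $\D_n\Gamma-B_{t_{n-1}}(\xi_n,\D_nM^c)$ is also negligible. Lemma \ref{lem:Gauss} completes the proof.
\end{proof}

\begin{remark}
Fields adapted only to $\F$ are covered too. On the extension of Lemma \ref{lem:ext} (ii), the filtration $\F$ satisfies \eqref{H}, and $m_t$ is the conditional law of $\hat X_t$ given $\cF_T$. So Theorem \ref{thm:IW} applies with $(\F,\hat X)$ in place of $(\F^0,X)$.
\end{remark}

\section{Application to stochastic control}\label{sec:control}

We consider mean field control with controlled volatilities and a Lévy type common noise. Let $\bar W$ be as in Lemma \ref{lem:ext} (i). Let $\Pi^0$ be an $\F^0$-adapted $\F$-Poisson random measure on $[0,T]\times E$ with $\sigma$-finite intensity $dt\,\nu(de)$. The mark space $E$ and the action space $\mathbb A$ are Polish. The coefficients $b$, $\Sigma=(\sigma,\sigma^0)$ and $f$ are bounded Borel functions of $(t,x,m,a)$. The jump size $\beta$ is Borel, with $|\beta(x,e)|\le\bar\beta(e)$ for some $\bar\beta\in\LL^2(\nu)$. In particular, the jumps may have infinite variation.

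Fix $\mu\in\cP_2$. A pair $(\alpha,X)$ is \emph{admissible} if $\alpha$ is an $\mathbb A$-valued predictable process, $X$ is adapted, $m_0=\mu$, and
$$
dX_t=b(\Theta_t)dt+\Sigma(\Theta_t)d\bar W_t+\int_E\beta(X_{t-},e)\big(\Pi^0(dt,de)-dt\,\nu(de)\big),
$$
where $\Theta_t:=(t,X_{t-},m_{t-},\alpha_t)$. Its reward is $\mathcal R(\alpha,X):=\E[\int_0^Tf(\Theta_t)dt+g(m_T)]$.

Let $v$ be a deterministic field satisfying \eqref{field} and Assumption \ref{ass:IW} with $N_t=t$, and write $\partial_tv:=\psi$. For a law $\varrho$ on $\R^d\times\mathbb A$ with first marginal $m\in\cP_2$, let $\varrho^t$ be its image under $(x,a)\mapsto(x,\Sigma(t,x,m,a))$. Whenever $\cA v_t(\varrho^t)$ exists, set
\begin{align*}
\mathbf Hv(t,\varrho):={}&\partial_tv_t(m)+\int\big(f(t,x,m,a)+b(t,x,m,a)\cdot Dv_t(m,x)\big)\varrho(dx,da)\\
&+\cA v_t(\varrho^t)+\int_E\mathcal Jv_t(m,e)\,\nu(de),\\
\mathcal Jv_t(m,e):={}&v_t\big(m\circ({\rm id}+\beta(\cdot,e))^{-1}\big)-v_t(m)-\int Dv_t(m,x)\cdot\beta(x,e)\,m(dx).
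\end{align*}

\begin{proposition}
Suppose that $v_T=g$. Let $(\alpha,X)$ be admissible and $\varrho_t:=\PP^0_{(X_t,\alpha_t)}$. Then $\mathbf Hv(t,\varrho_t)$ is defined $dt\otimes d\PP$-a.e., and
$$
\mathcal R(\alpha,X)=v_0(\mu)+\E\int_0^T\mathbf Hv(t,\varrho_t)\,dt .
$$
Consequently, if $\mathbf Hv\le0$ wherever it is defined, then $v_0(\mu)$ dominates all rewards. In that case a pair attains $v_0(\mu)$ if and only if $\mathbf Hv(t,\varrho_t)=0$ a.e.
\end{proposition}

\begin{proof}
We have $X\in\cH^2$, $[X,N]=0$ and \eqref{rep}, so Theorem \ref{thm:IW} applies. The process $X$ jumps only at the atoms $(s,e)$ of $\Pi^0$, which are $\cF^0_T$-measurable, and there $\D X_s=\beta(X_{s-},e)$. By Lemma \ref{lem:jumps} (i) and \eqref{B},
$$
\J_Tv=\int_0^T\!\!\int_E\mathcal Jv_s(m_{s-},e)\,\Pi^0(ds,de).
$$
The integrand is predictable, and bounded by $\frac L2\bar\beta(e)^2$ in view of \eqref{BLip}. Taking expectations in Theorem \ref{thm:IW} and compensating $\Pi^0$ gives the identity. The last two assertions follow from it.
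\end{proof}

\appendix
\section{Technical results}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:ext}}

(i) Let $\mathcal N$ be the set of continuous square integrable $\F^0$-martingales which start from $0$ and have an absolutely continuous bracket. Project the components of $M^c$ on the stable space of $\F$-martingales generated by $\mathcal N$. This gives $M^c=M^0+M^1$, with $M^1$ orthogonal to $\mathcal N$. Countably many elements of $\mathcal N$ suffice to generate $M^0$. After orthogonalizing them in $\F^0$, we have $M^0=\sum_k\int H^kdN^k$ with pairwise orthogonal $N^k\in\mathcal N$. Both $M^0$ and $M^1$ are continuous, with absolutely continuous brackets.

Let $\zeta$ be bounded and $\cF^0_T$-measurable, and set $\zeta_t:=\E[\zeta|\cF^0_t]=\E[\zeta|\cF_t]$. This martingale is the sum of an element of $\mathcal N$ and a martingale whose continuous bracket is singular with respect to $dt$. By the Kunita-Watanabe inequality, it is orthogonal to $M^1$. For $s\le t$ and bounded $\cF_s$-measurable $\chi$, it follows that
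$$
\E[\zeta\chi(M^1_t-M^1_s)]=\E[\zeta_t\chi(M^1_t-M^1_s)]=0 .
$$
So $M^1$ is a martingale for $(\cF_t\vee\cF^0_T)_t$.

Write $d[N^k]=(c^k)^2dt$ with $c^k\ge0$ $\F^0$-predictable, and $d[M^1]=\sigma^2dt$ with $\sigma$ predictable, symmetric and nonnegative. Add independent Brownian motions $w^k$ to both filtrations, and an independent $d$-dimensional one $w$ to $\F$ only. With $\sigma^+$ the pseudo-inverse of $\sigma$, set $\sigma^{0,k}:=H^kc^k$ and
$$
dW^{0,k}:=\one_{\{c^k>0\}}\frac{dN^k}{c^k}+\one_{\{c^k=0\}}dw^k,\qquad dW:=\sigma^+dM^1+({\rm Id}-\sigma^+\sigma)\,dw .
$$
Then \eqref{rep} holds. By Lévy's theorem, $\bar W$ is an $\F$-Brownian motion, and $W$ is also a Brownian motion for $(\cF_t\vee\cF^0_T)_t$.

\medskip
(ii) Write $X=X_0+V+M^c+M^d$. On the product of $\Omega$ with a Skorokhod space, draw the second coordinate from the conditional law of $(X_0+V,M^c,M^d)$ given $\cF^0_T$. Use the augmented product filtration. Let $\chi$ be bounded and $\cF_s$-measurable. Let $g$ be a bounded functional of these paths up to time $s$, with copy $\hat g$. By \eqref{H}, $\E^0[\chi]$ and $\E^0[g]$ are $\cF^0_s$-measurable. Hence, for $t\ge s$, for any $\F$-martingale $Y$ and for $M\in\{M^c,M^d\}$,
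\begin{align*}
\E[\chi\hat g(Y_t-Y_s)]&=\E\big[\chi\,\E^0[g]\,(Y_t-Y_s)\big]=0,\\
\E[\chi\hat g(\hat M_t-\hat M_s)]&=\E\big[\E^0[\chi]\,g\,(M_t-M_s)\big]=0 .
\end{align*}
So $Y$, $\hat M^c$ and $\hat M^d$ are martingales. The last has the law of $M^d$, hence zero continuous bracket.\qed

\subsection{Proof of Lemma \ref{lem:Riemann}}

The first bound follows from $\sum_n|\D_nV|^2\le|V|^2_{\rm TV}$ and the orthogonality of martingale increments.

Let $k^\pi$ be predictable processes which tend to $0$ pointwise and are dominated by a fixed variable in $\LL^2$. By dominated convergence and Davis' inequality, $\E\int_0^T|k^\pi||dV|\to0$ and $\E\sup_t|\int_0^tk^\pi dM|\to0$. Since $\E_n$ annihilates martingale increments, the increments of $\int k^\pi dY$ form a negligible array. The choice $k^\pi=K^\pi-K_-$ gives the first array.

By integration by parts, the second array consists of the increments of
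$$
\int K^\pi(Y_--Y^\pi)\,dY'+\int K^\pi(Y'_--Y'^\pi)\,dY+\int(K^\pi-K_-)\,d[Y,Y'].
$$
The first two integrals are of the previous type. The total variation of the third tends to $0$ in $\LL^1$.\qed

\subsection{Proof of Lemma \ref{lem:jumps}}

(i) A càdlàg process has at most countably many fixed times of discontinuity. So, given $\omega$, there are only countably many times $s$ at which $Y$ or $Y'$ jumps with positive conditional probability. At each of them, \eqref{Lip} gives $\|j_s(Y)-j_s(Y')\|_0\le L\|\D Y_s-\D Y'_s\|_0$. At any other time both measure arguments equal $m_{s-}$, and \eqref{growth} gives $|j_s(Y)-j_s(Y')|\le L|\D Y_s-\D Y'_s|$ pathwise. Summing the squares proves the inequality.

Let $S\supset J_T$ be this countable set of times for $X$. By \eqref{B}, a time $s\in S$ contributes $B_s(X_{s-},\D X_s)$ to $I(X)$, which is a summand of the first type in $\J u$. For $s\notin S$ the measure argument is $m_s$, and integration in $\theta$ gives a summand of the second type. For $s\in S\setminus J_T$, the variables $X_s$ and $X_{s-}$ have the same conditional law. Both types of summand then have conditional expectation $-\E^0[j_s(0)\cdot\D X_s]$. Hence $I(X)=\J u$.

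\medskip
(ii) We first reduce to finitely many jumps. Let $(\tau_i)$ be stopping times with disjoint graphs which exhaust the jumps of $X$, with the convention $\D X_\infty=0$. Set
$$
Y^p_t:=\sum_{i\le p}\D X_{\tau_i}\one_{\{\tau_i\le t\}},\qquad\eps_p^2:=\E\sum_{i>p}|\D X_{\tau_i}|^2 .
$$
Then $|Y^p|_{\rm TV}\in\LL^2$, and $\eps_p\to0$ as $p\to\infty$. By Lemma \ref{lem:Riemann}, $\E\sum_n|\D_n(X-M^c-Y^p)|^2\to\eps_p^2$. Put $\mu_n:=\lambda\D_nM^c$ and $y_n:=\lambda\D_nY^p$. By \eqref{BLip}, part (i) and the Cauchy-Schwarz inequality,
\begin{gather*}
\limsup_{|\pi|\to0}\E\sum_n|B_{t_n}(\xi_n,\lambda\D_nX)-B_{t_n}(\xi_n,\mu_n+y_n)|\le c\,\eps_p,\\
\E|I(\lambda X)-I(\lambda Y^p)|_{\rm TV}\le c\,\eps_p,
\end{gather*}
with $c$ independent of $p$.

Now fix $p$. By \eqref{B},
$$
B_{t_n}(\xi_n,\mu_n+y_n)-B_{t_n}(\xi_n,\mu_n)-\D_nI(\lambda Y^p)=\int_0^1\E^0[a_n^\theta]\,d\theta,
$$
where
\begin{align*}
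a_n^\theta:={}&\big(\bD_{t_n}(\xi_n+\mu_n+\theta y_n)-\bD_{t_n}(\xi_n)\big)\cdot y_n\\
&-\sum_{t_{n-1}<s\le t_n}\big(j_s(\theta\lambda Y^p)-j_s(0)\big)\cdot\lambda\D Y^p_s .
\end{align*}
It remains to show that $\int_0^1\E\sum_n|a^\theta_n|\,d\theta\to0$. Let $R:=\sup|X|+2\sup|M^c|+|Y^p|_{\rm TV}\in\LL^2$. By \eqref{growth}, $\sum_n|a_n^\theta|\le c(1+R+\|R\|_0)R$, which is integrable. So it suffices to prove pathwise convergence.

Fix $\omega$ with $\|R\|_0(\omega)<\infty$. Take any $s\in(0,T]$, and let $n$ be the index with $s\in(t_{n-1},t_n]$. Along every path of $(X,M^c,Y^p)$,
$$
(\xi_n,\mu_n,y_n)\longrightarrow(X_{s-},0,\lambda\D Y^p_s).
$$
By domination, this also holds in $\LL^2$ of the conditional distribution at $\omega$. Hence the measure arguments converge in $\mathcal W_2$. Moreover $t_n\ge s$ and $t_n\to s$, so $Du_{t_n}\to Du_s$ uniformly on compact sets. Therefore
$$
\bD_{t_n}(\xi_n+\mu_n+\theta y_n)\to j_s(\theta\lambda Y^p),\qquad\bD_{t_n}(\xi_n)\to j_s(0).
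$$
As $s$ was arbitrary, this applies to the at most $p$ jump times of $Y^p(\omega)$. For small mesh they lie in distinct intervals, and $a_n^\theta=0$ on all other intervals. Thus $\sum_n|a_n^\theta|\to0$ a.s. Letting $p\to\infty$ ends the proof.\qed

\subsection{Proof of Lemma \ref{lem:Gauss}}\label{app:Gauss}

In the setting of Definition \ref{def:A}, $r^2\cA^ru(\rho)$ is the expectation of $B(\xi,r\sigma G+r\sigma^0G^0)$, with conditioning on $G^0$. Indeed, the first order term is centred. By \eqref{BLip}, $\cA^ru(\rho)$ is continuous in $r>0$. If $\rho$ and $\rho'$ are the laws of $(\xi,\Sigma)$ and $(\xi,\Sigma')$, the same estimate gives
\begin{equation}\label{ALip}
\sup_{r>0}|\cA^ru(\rho)-\cA^ru(\rho')|\le\tfrac L2\big(\|\Sigma\|_{\LL^2}+\|\Sigma'\|_{\LL^2}\big)\|\Sigma-\Sigma'\|_{\LL^2}.
\end{equation}

\noindent\textbf{1.} \emph{Freezing the coefficients.} Fix $\delta\in(0,1)$; below, $c$ denotes constants independent of $\delta$. Choose a bounded continuous $\F$-adapted process $\Sigma'=(\sigma',\sigma'^0)$ with finitely many nonzero columns, and a bounded continuous $\F^0$-adapted process $\gamma'$, such that
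$$
\E\int_0^T|\Sigma_t-\Sigma'_t|^2dt\le\delta^2,\qquad\E\int_0^T|\gamma_t-\gamma'_t|\,dt\le\delta .
$$
Set $\eta_n:=\Sigma'_{t_{n-1}}\D_n\bar W$ and $\rho'_t:=\PP^0_{(X_t,\Sigma'_t)}$. By the Itô isometry and \eqref{BLip}, for $\lambda\in(0,1]$,
\begin{equation}\label{freeze}
\begin{aligned}
\limsup_{|\pi|\to0}\E\sum_n\big|B_{t_{n-1}}(\xi_n,\lambda\D_nM^c)-B_{t_{n-1}}(\xi_n,\lambda\eta_n)\big|&\le c\delta,\\
\limsup_{|\pi|\to0}\E\sum_n\big|\D_n\Gamma-h_n\gamma'_{t_{n-1}}\big|&\le\delta .
\end{aligned}
\end{equation}

Consider the event $\{t_{n-1}=s,\ t_n=t\}\in\cF^0_s$. Given $\cF^0_T$, the increment $W_t-W_s$ is Gaussian and independent of $(X_s,\Sigma'_s)$, while $W^0_t-W^0_s$ is fixed. The latter increment is independent of $\cF^0_s$. Also $(u_s,\rho'_s)$ is $\cF^0_s$-measurable, by \eqref{H}. Consequently,
\begin{equation}\label{scaling}
\E_n\big[B_{t_{n-1}}(\xi_n,\lambda\eta_n)\big]=\lambda^2h_n\,\cA^{\lambda\sqrt{h_n}}u_{t_{n-1}}(\rho'_{t_{n-1}}),
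\end{equation}
where terms with $h_n=0$ are read as $0$.

Let $f(t,h):=|\cA^{\sqrt h}u_t(\rho'_t)-\gamma'_t|$. It is $\cF^0_t$-measurable and continuous in $h>0$. Combine the negligibility assumption with \eqref{freeze} and \eqref{scaling} for $\lambda=1$. Since these hold along every sequence of partitions, for all small $\eps>0$ we have
\begin{equation}\label{star}
\E\sum_nh_nf(t_{n-1},h_n)\le c\delta\qquad\text{for every partition with }|\pi|\le\eps .
\end{equation}

\noindent\textbf{2.} \emph{A covering argument.} Fix such an $\eps<T$, a level $\alpha>0$, and a power of two $q\ge1/\eps$. Set
$$
H_q:=(0,\eps]\cap q^{-1}\mathbb N,\qquad D_q:=\Big\{(t,\omega):0<t\le T-\eps,\ \max_{h\in H_q}f(t,h)>\alpha\Big\}.
$$
For $a\in(0,1/q]$, we build a partition with $t_1:=a$ by the following rule, for $n\ge2$.
\begin{itemize}
\item If $(t_{n-1},\omega)\in D_q$, let $h_n$ be the smallest $h\in H_q$ with $f(t_{n-1},h)>\alpha$. We call this step \emph{marked}.
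\item Otherwise, let $h_n:=\min(1/q,T-t_{n-1})$.
\end{itemize}
Each $h_n$ is $\cF^0_{t_{n-1}}$-measurable, and $T$ is reached after a bounded number of steps. So this is a partition, of mesh at most $\eps$.

Every point $t=a+i/q$ with $(t,\omega)\in D_q$ lies in $[t_{n-1},t_n)$ for some marked step. Such an interval contains exactly $qh_n$ points of this grid. Hence \eqref{star} yields
$$
\frac\alpha q\,\E\big[\#\{i\ge0:(a+i/q,\omega)\in D_q\}\big]\le\alpha\,\E\sum_{n\text{ marked}}h_n\le c\delta .
$$
Integrating over $a\in(0,1/q]$ gives $(dt\otimes\PP)(D_q)\le c\delta/\alpha$. As $q\to\infty$, the sets $D_q$ increase to $\{0<t\le T-\eps,\ \sup_{h\le\eps}f(t,h)>\alpha\}$. Letting then $\eps\to0$, we obtain
$$
(dt\otimes\PP)\Big(\limsup_{h\downarrow0}f(t,h)>\alpha\Big)\le\frac{c\delta}\alpha .
$$

By \eqref{ALip}, for a.e. $(t,\omega)$ and all $r>0$ we have $|\cA^ru_t(\rho_t)-\gamma_t|\le f(t,r^2)+g_t$, where
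$$
g_t:=\tfrac L2\big(\|\Sigma_t\|_0+\|\Sigma'_t\|_0\big)\|\Sigma_t-\Sigma'_t\|_0+|\gamma_t-\gamma'_t|,\qquad\E\int_0^Tg_t\,dt\le c\delta .
$$
By Markov's inequality, the set $\{\limsup_{r\downarrow0}|\cA^ru_t(\rho_t)-\gamma_t|>2\alpha\}$ has measure at most $c\delta/\alpha$. This set does not depend on $\delta$, so it is null. As $\alpha$ is arbitrary, the first assertion follows.

\medskip
\noindent\textbf{3.} \emph{Dilations.} Let $a_n:=B_{t_{n-1}}(\xi_n,\lambda\eta_n)-\lambda^2h_n\gamma'_{t_{n-1}}$, which is $\cF^0_{t_n}$-measurable. Inserting the points $t_{n-1}+\lambda^2h_n$ in $\pi$ gives another partition. We apply \eqref{star} to it and use \eqref{scaling}. For $|\pi|\le\eps$,
$$
\E\sum_n|\E_n[a_n]|=\E\sum_n\lambda^2h_nf(t_{n-1},\lambda^2h_n)\le c\delta .
$$
Since $\Sigma'$ and $\gamma'$ are bounded, \eqref{BLip} gives $\E_n[a_n^2]\le C_\delta h_n^2$. By Doob's inequality,
$$
\E\max_k\Big|\sum_{n\le k}a_n\Big|\le c\delta+2\big(C_\delta T|\pi|\big)^{1/2}.
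$$
Together with \eqref{freeze}, this bounds the upper limit of the left hand side of \eqref{dilation} by $c\delta$. We conclude by letting $\delta\to0$.\qed

\subsection{Proof of Lemma \ref{lem:IW}}

(i) Let $v\in C^1$ have a derivative of linear growth. If $\kappa$ is the law of $(\xi,\eta)$, set
$$
B^v(\kappa):=v(\PP_{\xi+\eta})-v(\PP_\xi)-\E[Dv(\PP_\xi,\xi)\cdot\eta].
$$
This is continuous on $\cP_2(\R^{2d})$. By \eqref{flat},
\begin{align*}
Dv(m,x)\cdot y&=\lim_{\eps\downarrow0}\eps^{-2}\Big(v\big((1-\eps)m+\eps\delta_{x+\eps y}\big)-v\big((1-\eps)m+\eps\delta_x\big)\Big),\\
\E[Dv(\PP_\xi,\xi)\cdot\eta]&=\lim_{\eps\downarrow0}\eps^{-1}\big(v(\PP_{\xi+\eps\eta})-v(\PP_\xi)\big).
\end{align*}
The two quotients are bounded by $\|Dv\|_\infty|y|$ and $\|Dv\|_\infty\E|\eta|$. We apply them to both sides of \eqref{field} and use dominated convergence for stochastic integrals. For deterministic $(m,x)$ and $\kappa$, this gives
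$$
dDU_t(m,x)=D\psi_t(m,x)\,dN_t,\qquad dB^{U_t}(\kappa)=B^{\psi_t}(\kappa)\cdot dN_t .
$$
On $(t_{n-1},t_n]$, these identities and \eqref{field} extend to simple $\cF_{t_{n-1}}$-measurable parameters. They then extend to all $\cF_{t_{n-1}}$-measurable parameters, by continuity and dominated convergence.

\medskip
(ii) Take $\Sigma'$ and $\eta_n$ as in Appendix \ref{app:Gauss}. The first bound in \eqref{freeze} also holds for $B_{t_n}$. So it suffices to prove the claim with $\eta_n$ in place of $\D_nM^c$. Constants $C$ may now depend on $\Sigma'$.

Suppose that only the first $\ell$ columns of $\sigma'^0$ are nonzero. For $z\in\R^\ell$, set
$$
\eta_n(z):=\sigma'_{t_{n-1}}\D_nW+\sqrt{h_n}\,\sigma'^0_{t_{n-1}}z,\qquad f_n(z):=(B_{t_n}-B_{t_{n-1}})(\xi_n,\eta_n(z)).
$$
On $\{h_n>0\}$, let $\zeta_n$ consist of the first $\ell$ components of $\D_nW^0/\sqrt{h_n}$. It is $\cF^0_T$-measurable, so we have to show that $\E\sum_n|f_n(\zeta_n)|\to0$.

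First fix $z$. The law $\kappa_n:=\PP^0_{(\xi_n,\eta_n(z))}$ is $\cF^0_{t_{n-1}}$-measurable. By the proof of (i),
$$
f_n(z)=\sqrt{h_n}\int_{t_{n-1}}^{t_n}g^\pi_s\cdot dN_s,\qquad g^\pi_s:=h_n^{-1/2}B^{\psi_s}(\kappa_n)\ \text{ for }s\in(t_{n-1},t_n].
$$
Since $\|\eta_n(z)\|_0\le C(1+|z|)\sqrt{h_n}$, the integral formula in \eqref{B} gives
$$
|g^\pi_s|\le C(1+|z|)\sup_{\theta\in[0,1]}\big\|D\psi_s\big(\PP^0_{\xi_n+\theta\eta_n(z)},\xi_n+\theta\eta_n(z)\big)-D\psi_s(m_{t_{n-1}},\xi_n)\big\|_0 .
$$
The map $D\psi_s$ is bounded and continuous, $m_{t_{n-1}}\to m_{s-}$, and $\|\eta_n(z)\|_0\to0$. So $g^\pi$ is bounded and tends to $0$ pointwise. By the Cauchy-Schwarz inequality and Lemma \ref{lem:Riemann},
$$
\E\sum_n|f_n(z)|\le\sqrt{2T}\,\Big\|\int g^\pi\cdot dN\Big\|_{\cH^2}\longrightarrow0 .
$$

We now pass to the anticipating argument $\zeta_n$. By \eqref{BLip},
$$
|f_n(z)|\le Ch_n(1+|z|^2),\qquad|f_n(z)-f_n(z')|\le Ch_n(1+|z|+|z'|)|z-z'| .
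$$
On $\{|\zeta_n|\le R\}$, compare $\zeta_n$ with the nearest point of a finite $\eps$-net of the ball of radius $R$. Given $\cF^0_{t_{n-1}}$, the vector $\zeta_n$ has the law of a standard Gaussian vector $G$ in $\R^\ell$. Hence
$$
\limsup_{|\pi|\to0}\E\sum_n|f_n(\zeta_n)|\le CT\Big((1+2R)\eps+\E\big[(1+|G|^2)\one_{\{|G|>R\}}\big]\Big).
$$
Letting $\eps\to0$ and then $R\to\infty$ completes the proof.\qed

\end{document}
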